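# The Worst-Case Tradeoff between Iteration Time and Spectral Gap in Overlay-based Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized federated learning over a bandwidth-limited network must trade the time per iteration against the spectral gap of the mixing matrix. We determine the worst case of this tradeoff, up to absolute constants, in the model of Sun, Nguyen, and He. In that model the mixing matrix is fixed and symmetric, relays forward parameter vectors without aggregating them, and propagation delays are negligible. Let $\tau_0$ be the per-iteration time of the best overlay spanning tree. For $m\ge4$ agents and every integer $1\le b\le m$, the largest gap that every network supports within time $b\tau_0$ is

$$\Theta\Big(\max\{1,\;b-\log_2\log_2 m\}\cdot m^{-1-\frac1{2^b-1}}\Big).$$

The converse holds on a chain network and allows negative weights and arbitrary multicast routing. For tree underlays with arbitrary capacities and agent locations, we also give a polynomial-time constant-factor approximation to the training-time objective of Sun, Nguyen, and He.

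**Index Terms.** Decentralized federated learning, overlay network, mixing matrix design, lower bound, cutwidth.

## I. Introduction

In decentralized federated learning (DFL) [2], agents train a common model by repeatedly averaging parameter vectors with their neighbors. The averaging weights form the *mixing matrix*. Its spectral gap governs the number of iterations, and its nonzero entries determine the traffic in each iteration. When the agents form an overlay on a slow network, this traffic competes for underlay links, so a larger gap tends to require a longer iteration.

Sun, Nguyen, and He [1] formulated the resulting design problem as minimizing the per-iteration time multiplied by a bound on the number of iterations. The guarantee stated for their algorithm, Frank-Wolfe Mixing Matrix Design (FMMD), is a gap of $\Omega(1/m)$ at a per-iteration time of $O(m\kappa/C_{\min})$. Here $m$ is the number of agents, $\kappa$ is the model size, and $C_{\min}$ is the smallest capacity. This gives a training-time bound that is quadratic in $m$.

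We ask how much time per iteration a given gap really requires. A spanning tree is, within a factor of two, the cheapest connected design, but its gap can be of order $m^{-2}$. We show that twice its time always buys a gap of order $m^{-4/3}$, three times buys $m^{-8/7}$, and four times buys $m^{-16/15}$. The gap reaches order $1/m$ at $\log_2\log_2m$ times the cost of the tree, and grows linearly with the budget beyond that point. On a chain network, no point of this curve can be improved by more than a constant factor.

### A. Related Work

**Overlay-based DFL.** Marfoq et al. [4] designed overlays for cross-silo learning. Huang, Sun, and He [5] introduced general link sharing with overlay multicast, and chose the topology by a heuristic. The work [1] added the guarantee above, but no converse or approximation ratio. Later designs address energy [6] and broadcast interference [7], under different cost models.

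**Learning with in-network aggregation.** Tyurin [8] characterized the time complexity of bandwidth-constrained stochastic optimization, up to logarithmic factors, by minimum cuts. His algorithms add vectors inside the network. The model of [1] excludes this operation, and our converse does not apply to it.

**Virtual topologies with bounded congestion.** The closest earlier tradeoff that we know is due to Kranakis, Krizanc, and Pelc [9]. For fixed congestion $b$, the smallest diameter of a virtual topology on a chain is $\Theta(m^{1/b})$. We borrow two ideas from this line of work: building the layout in levels, and proving a converse by recursing beneath a long link. The spectral problem has a different exponent, and it must account for signed weights and multicast. The exponent $2^b/(2^b-1)$ corresponds to the spectral dimension $2(1-2^{-b})$ of the $b$-dimensional comb lattice [10]. We show that it is achievable on every network and optimal on the chain.

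**Spectral bounds on graph width.** The standard bisection bound gives algebraic connectivity $O(b/m)$ for graphs of cutwidth $b$ (see [11], and [12] for treewidth). Our converse improves this polynomially for every fixed $b$, and our bound has the right order for all $b\le m$.

### B. Summary of Contributions

In the model of [1], we obtain the following results.

1. We bound the spectral gap of every design on a chain network in terms of its per-iteration time (Theorem III.4).
2. Starting from any overlay spanning tree of any network, we construct a design that meets this bound (Theorem III.8). This determines the worst-case value of the objective of [1] relative to $\tau_0$. Whenever $\tau_0=O(\kappa/C_{\min})$, it improves the guarantee of [1] by a factor of $\Omega(m/\log\log m)$.
3. On every tree underlay, we approximate the objective of [1] within an absolute constant in polynomial time (Theorem III.11).

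**Roadmap.** Section II fixes the model, Section III states the results, Section IV compares designs, and Section V concludes. **The proofs are in the Appendix.**

## II. Problem Formulation

### A. Notations

Logarithms are in base 2, $m\ge4$, and all hidden constants are absolute. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbf J=\frac1m\mathbf 1\mathbf 1^\top$, and $\lambda_2$ for the second smallest eigenvalue of a Laplacian. For an integer $b\ge1$, let

$$a_b:=1+\frac1{2^b-1},\qquad g(m,b):=\max\{1,\,b-\log\log m\}\;m^{-a_b}.$$

Let $H$ be a graph on the vertices of a tree $T$. The *load* of $H$ on an edge $e$ of $T$ is the number of edges of $H$ whose path in $T$ contains $e$. The largest load is the *congestion* of $H$ in $T$.

### B. Network Model

A set $V$ of $m$ agents forms a complete overlay on a connected underlay. Each underlay link $e$ has capacity $C_e$ in each direction. Each overlay link follows a fixed, symmetric, simple underlay path. Every parameter vector has size $\kappa$, and propagation delays are zero.

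The *chain network* has agents $1,\dots,m$ and underlay links $(i,i+1)$, all of capacity $C$.

### C. Design Parameter

A mixing matrix is a symmetric real matrix $\mathbf W$ with $\mathbf W\mathbf 1=\mathbf 1$. Negative entries are allowed. Its *gap* is $\gamma(\mathbf W):=1-\|\mathbf W-\mathbf J\|$. An overlay link $(i,j)$ is *activated* if $W_{ij}\ne0$, and then $i$ and $j$ are neighbors.

In each iteration, every agent delivers its vector to its neighbors along a multicast tree in the overlay. If $t$ hops of these trees cross an underlay link $e$ in one direction, that link needs time $\kappa t/C_e$. The *per-iteration time* $\tau(\mathbf W)$ is the largest such time, minimized over the multicast trees [1, (8)]. We write $\overline\tau\ge\tau$ for the time when every activated link uses its default underlay path.

Let $\tau_0$ be the minimum of $\overline\tau(T)$ over overlay spanning trees $T$. On the chain, $\tau_0=\kappa/C$.

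*Remark:* Every $\mathbf W$ with positive gap has $\tau(\mathbf W)\ge\tau_0/2$. Indeed, its multicast trees together contain a spanning tree, and using each link of that tree in both directions at most doubles the time.

### D. Design Objective

The iteration bound used in [1, (13)], taken from [3], is within a constant factor of

$$K(\gamma):=A+\frac B{\sqrt\gamma}+\frac D\gamma ,$$

where $A,B,D\ge0$ do not depend on $\mathbf W$. The objective [1, (15)] is therefore

$$\mathrm{OPT}:=\min_{\mathbf W:\,\gamma(\mathbf W)>0}\ \tau(\mathbf W)\,K(\gamma(\mathbf W)).\tag{1}$$

Our statements about training time concern this objective, rather than the actual convergence time of a particular learning task.

## III. Proposed Solution

We first show what no design can achieve. We then match this limit on every network, and finally optimize for each individual tree underlay.

### A. Limit on the Spectral Gap

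Write $\mathcal E(\mathbf x):=\mathbf x^\top(\mathbf I-\mathbf W)\mathbf x=\sum_{i<j}W_{ij}(x_i-x_j)^2$.

**Lemma III.1.** Suppose $\gamma=\gamma(\mathbf W)>0$.

- (a) For all $X,Y\subseteq V$, $\big|\sum_{i\in X,j\in Y}W_{ij}\big|\le\sqrt{|X||Y|}$.
- (b) If $\mathbf x$ has mean $\bar x$ and at most $k$ nonzero entries, then $\mathcal E(\mathbf x)\ge\gamma\sum_i(x_i-\bar x)^2\ge\gamma(1-k/m)\|\mathbf x\|^2$.
- (c) If the underlay is a tree, then on each side of a link $e$ at most $\tau(\mathbf W)C_e/\kappa$ agents have a neighbor on the other side.

For the rest of this subsection, consider the chain with $\tau(\mathbf W)\le b\tau_0$ and $\gamma=\gamma(\mathbf W)>0$. One multicast flow can serve many activated links, so we count endpoints instead of links.

**Definition 1.** An activated link $(i,j)$ with $i<j$ *spans* a nonempty real interval $I=(u,v)\subseteq(1,m)$ if $i\le u$ and $j\ge v$. Let $S(I)$ be the set of endpoints of the links spanning $I$, let $s(I):=|S(I)|$, and let $|I|:=v-u$.

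Lemma III.1(c) gives $s(I)\le2b$. Moreover, $S(I)$ is disjoint from $I$, and $S(I)\subseteq S(I')$ whenever $I'\subseteq I$. The next lemma bounds $\mathcal E$ through spanned intervals, whatever the signs of the weights.

**Lemma III.2.** Let $f$ be continuous and piecewise linear, with $|f'|\le1$ and with $f'=0$ outside an interval $I_0\subseteq(1,m)$. Put $x_i=f(i)$. Suppose $Z\subseteq V$ contains both endpoints of every activated link with $x_i\ne x_j$.

Let $\sigma(I)$ be the number of distinct endpoints of the activated links within $Z$ that span $I$. Let $\ell_k:=\sup\{|I|:I\subseteq I_0,\ \sigma(I)\ge k\}$, with $\sup\emptyset=0$. Then

$$\mathcal E(\mathbf x)\le|I_0|\sum_{k\ge1}\ell_k .$$

Thus a large gap forces every long interval to contain a fairly long subinterval with additional spanning endpoints. Gaining two endpoints roughly squares the ratio $1/(\gamma|I|)$, and at most $2b$ endpoints can be gained. This leads to the following inequality.

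**Lemma III.3.** Let $y(I):=\max\{4,\ 13-\log(\gamma|I|)\}$. Every nonempty open interval $I\subseteq(1,m)$ satisfies

$$2^{\,b-s(I)/2}\;y(I)\ \ge\ 10+\log(1/\gamma).\tag{2}$$

**Theorem III.4.** On the chain network, for every integer $b\ge1$, every mixing matrix with $\tau(\mathbf W)\le b\tau_0$ has $\gamma(\mathbf W)\le2^{28}g(m,b)$.

*Remark:* In particular, a gap of $\Omega(1/m)$ on the chain requires $b\ge\log\log m-O(1)$. The capacity of any single cut only forces $b=\Omega(1)$.

### B. Mixing Matrix Design for General Networks

#### 1) Link Weight Design

Our designs consist of rooted trees whose roots are joined by an expander. We use the following known fact. There is a constant $c_0\in(0,1]$ such that, for every $q\ge2$, a $q$-vertex graph with maximum degree at most 4 and $\lambda_2\ge c_0$ can be built in polynomial time. For large $q$ this follows from [13], and for bounded $q$ a path suffices. For $q=1$, the expander has no edges.

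**Definition 2.** Let $H$ be a rooted tree with positive vertex masses, equal to 1 unless stated otherwise. Let $n_v$ be the mass of the subtree at $v$. The *cost* $h(H)$ is the largest value of $\sum_v n_v$ along a path from the root, both ends included.

Suppose the roots of disjoint trees $H_i$ are joined by a tree $H_0$, in which each root carries the mass of its whole tree. Directly from the definition, the union has cost at most

$$h(H_0)+\max_i h(H_i).\tag{3}$$

The next lemma is an instance of the path method for Poincaré inequalities [14].

**Lemma III.5.** Partition a vertex set into rooted trees of cost at most $h$, and join their roots by an expander. Give weight 1 to each expander edge, and weight $n_v/n_{p(v)}\le1$ to the edge from $v$ to its parent $p(v)$. The weighted Laplacian $\mathbf L$ has $\lambda_2\ge c_0/(2h)$. The matrix $\mathbf W=\mathbf I-\mathbf L/10$ is nonnegative and has gap at least $c_0/(20h)$.

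#### 2) Link Activation Design

It remains to build trees of small cost and small congestion. For an $n$-vertex rooted tree $T$ and a real $r\ge1$, define $\mathrm{Hubs}(T,r)$ as follows. Visit the vertices from the leaves upward. Whenever the remaining subtree at a vertex has more than $n/r$ vertices, mark the vertex and remove that subtree. Return the root, the marked vertices, and all their lowest common ancestors.

> **Algorithm 1: $\mathrm{Comb}(T,b)$**
>
> **Input:** a rooted tree $T$ with $n$ vertices and an integer $b\ge1$.
> **Output:** a tree with the same vertices and root.
>
> 1. If $b=1$, return $T$.
> 2. Set $X\leftarrow\mathrm{Hubs}(T,\,2n^{1/(2^b-1)})$.
> 3. Attach each non-root vertex of $X$ to its nearest proper ancestor in $X$.
> 4. For each component $Q$ of $T-X$, rooted at its top vertex, compute $\mathrm{Comb}(Q,b-1)$. Attach that vertex to its parent in $T$.

**Lemma III.6.** The set $\mathrm{Hubs}(T,r)$ has at most $2r$ vertices, and deleting it leaves components of size at most $n/r$. The tree $\mathrm{Comb}(T,b)$ has congestion at most $b$ in $T$ and cost at most $8n^{a_b}$.

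Extra levels stop helping once $b$ exceeds $\log\log m$. We spend the remaining budget on an expander between smaller combs, which we group using the next lemma.

**Lemma III.7.** Disjoint rooted trees with $N$ vertices in total can be merged into one rooted tree by edges between their roots, with the following properties. Each old root gains at most three edges, and the new root gains at most two. Along any path from the new root, the new subtree sizes of the old roots sum to at most $2N$.

#### 3) Performance Guarantee

**Theorem III.8.** Given any network, any overlay spanning tree $T$, and any integer $1\le b\le m$, one can construct in polynomial time a nonnegative mixing matrix with

$$\tau(\mathbf W)\le b\,\overline\tau(T),\qquad\gamma(\mathbf W)=\Omega(g(m,b)).$$

It activates at most $m+b$ links, and these have congestion at most $b$ in $T$.

Theorems III.4 and III.8 give the tradeoff stated in the abstract. They also have two further consequences.

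**Corollary III.9.** For all $A,B,D\ge0$, the supremum of $\mathrm{OPT}/\tau_0$ over networks with $m$ agents is $\Theta\big(\min_{1\le b\le m}b\,K(g(m,b))\big)$, where $b$ ranges over integers. In particular, every network satisfies

$$\mathrm{OPT}=O\Big(\tau_0\big(A\log\log m+B\sqrt{m\log\log m}+Dm\big)\Big).\tag{4}$$

**Corollary III.10.** For integers $1\le b\le m$, the largest algebraic connectivity of a simple $m$-vertex graph of cutwidth at most $b$ is $\Theta(g(m,b))$.

*Remark:* The bound stated in [1, Theorem III.5] is at best of order $(\kappa/C_{\min})(Am+Bm^{3/2}+Dm^2)$. If $\tau_0=O(\kappa/C_{\min})$, then (4) improves every term by a factor of $\Omega(m/\log\log m)$. This condition holds on every tree underlay, since joining the agents in depth-first order crosses each link at most twice. On other networks, the bound of $m+b$ activated links keeps our design within a constant factor of the guarantee of [1].

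### C. Mixing Matrix Design for Tree Underlays

A particular network can be much better than the worst case. On a tree underlay, we build combs greedily, with a depth that depends on the local capacity. If the construction does not finish in the allotted number of rounds, a variant of the converse proves that no design meets the target.

**Theorem III.11.** Suppose the underlay is a given tree, with arbitrary capacities and agent locations. Given $\tau>0$ and $\gamma\in(0,1]$, a polynomial-time algorithm does one of the following:

- it correctly reports that no mixing matrix has $\tau(\mathbf W)\le\tau$ and $\gamma(\mathbf W)\ge\gamma$; or
- it returns $\mathbf W'$ with $\overline\tau(\mathbf W')=O(\tau)$ and $\gamma(\mathbf W')=\Omega(\gamma)$, in which every agent has at most 16 neighbors and every activated link has weight $1/32$.

Consequently, on tree underlays, (1) can be approximated within an absolute constant in polynomial time for all $A,B,D\ge0$.

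*Remark:* The output uses equal weights and default paths. Hence weight optimization, negative weights, multicast, and relaying together gain only a constant factor on tree underlays, once the links are well chosen.

## IV. Performance Evaluation

We compare designs analytically on the chain, and report no simulations. Table I gives orders of magnitude, with time in units of $\kappa/C$. The FMMD row is the guarantee stated in [1], not a measurement of that algorithm.

**Table I. Designs on the chain network.**

| Design | $\tau$ | $\gamma$ | $\tau/\gamma$ |
|---|---|---|---|
| Clique | $m$ | $1$ | $m$ |
| Ring | $2$ | $m^{-2}$ | $m^2$ |
| FMMD guarantee | $m$ | $m^{-1}$ | $m^2$ |
| Theorem III.8, $b=2$ | $2$ | $m^{-4/3}$ | $m^{4/3}$ |
| Theorem III.8, $b=3$ | $3$ | $m^{-8/7}$ | $m^{8/7}$ |
| Theorem III.8, $b=\lceil2\log\log m\rceil$ | $\log\log m$ | $m^{-1}\log\log m$ | $m$ |

By Theorem III.4, every design has $\tau/\gamma=\Omega(m)$. The clique attains this order, but it multiplies the term $A$ by $m$. The last row attains it with the smallest possible order of $\tau$.

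The factor $\log\log m$ also appears in the optimum itself. Take $A=Dm$ and $B\le D\sqrt m$. The first three rows all give a training time of order $Dm^2$, whereas

$$\mathrm{OPT}=\Theta(Dm\log\log m).$$

The upper bound is (4). For the lower bound, a design with $b\ge\frac12\log\log m$ already pays this much through $bA$. A design with smaller $b$ pays $D/\gamma=\Omega(Dm\,2^{\sqrt{\log m}})$ by Theorem III.4.

## V. Conclusion

For fixed symmetric mixing matrices without in-network aggregation, we determined the worst-case tradeoff between per-iteration time and spectral gap up to constants. We also approximated the design problem within a constant on every tree underlay. The constants are large and have not been optimized, so the results describe scaling and do not predict gains on small deployments. Time-varying and asymmetric mixing matrices are outside their scope.

## Appendix

### A. Supporting Proofs for Section III-A

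**Proof of Lemma III.1.** The matrix $\mathbf W$ fixes $\mathbf 1$ and has norm $1-\gamma$ on $\mathbf 1^\perp$. Hence $\|\mathbf W\|=1$, which gives (a). The same decomposition gives the first inequality in (b). The second follows from $(\sum_ix_i)^2\le k\|\mathbf x\|^2$. For (c), the multicast tree of each such agent contains a hop that crosses $e$ away from that agent's side. ∎

**Proof of Lemma III.2.** For $i<j$,

$$(x_i-x_j)^2=2\iint_{i\le u<v\le j}f'(u)f'(v)\,du\,dv .$$

Only pairs within $Z$ contribute to $\mathcal E$, so

$$\mathcal E(\mathbf x)=2\iint_{u<v}f'(u)f'(v)\sum_{\substack{i,j\in Z\\ i\le u,\ j\ge v}}W_{ij}\;du\,dv .$$

Let $X$ and $Y$ be the sets of left and right endpoints of the activated links within $Z$ that span $(u,v)$. The inner sum equals $\sum_{i\in X,j\in Y}W_{ij}$. By Lemma III.1(a), its absolute value is at most $(|X|+|Y|)/2=\sigma((u,v))/2$.

Thus $\mathcal E(\mathbf x)$ is at most the integral of $\sigma$ over pairs $u<v$ in $I_0$. The pairs with $\sigma\ge k$ satisfy $v-u\le\ell_k$, so they have area at most $|I_0|\ell_k$. Summing over $k$ proves the lemma. ∎

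**Proof of Lemma III.3.** Let $n=|I|$. If $n<6$, then $y(I)\ge10+\log(1/\gamma)$, and (2) follows from $s(I)\le2b$.

If $n\ge6$, we find an integer $k\ge1$ and an interval $I'\subseteq I$ with

$$s(I')\ge s(I)+k,\qquad y(I')\le2^{k/2}y(I).\tag{5}$$

Passing from $I$ to $I'$ does not increase the left side of (2). It can happen at most $2b$ times, so the process ends at an interval shorter than 6. It therefore suffices to prove (5). Let $I_0$ be the open middle third of $I$.

*Case 1: an activated link joins an agent $i\in I_0$ to an agent outside $I$.* This link spans an outer third $I'$ of $I$, and $i\in S(I')\setminus S(I)$. Since $y(I)\ge4$, we have $y(I')\le y(I)+\log3\le\sqrt2\,y(I)$. So (5) holds with $k=1$.

*Case 2: there is no such link.* Apply Lemma III.2 with $Z=V\cap I$ and $f(t)=\operatorname{dist}(t,\mathbb R\setminus I_0)$.

We have $f\ge n/12$ on a closed interval of length $n/6\ge1$, which contains at least $n/12$ integers. So $\|\mathbf x\|^2\ge(n/12)^3$. At most $\lceil(m-1)/3\rceil\le m/2$ entries of $\mathbf x$ are nonzero. Lemmas III.1(b) and III.2 give

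$$\sum_{k\ge1}\ell_k\ \ge\ \frac3n\cdot\frac\gamma2\Big(\frac n{12}\Big)^3>2^{-11}\gamma n^2 .$$

Hence $\ell_k>2^{-11-k}\gamma n^2$ for some $k$. The count $\sigma$ never equals 1, so $\ell_1=\ell_2$ and we may take $k\ge2$.

Choose $I'\subseteq I_0$ with $\sigma(I')\ge k$ and $|I'|>2^{-11-k}\gamma n^2$. The endpoints counted by $\sigma$ lie in $I$, and hence outside $S(I)$. So $s(I')\ge s(I)+k$. Furthermore,

$$13-\log(\gamma|I'|)\le2\big(13-\log(\gamma n)\big)+k-2\le2y(I)+k-2\le2^{k/2}y(I).$$

The last step uses $2^{k/2}-2\ge(k-2)\ln2$ and $y(I)\ge4$. This proves (5). ∎

**Proof of Theorem III.4.** Assume $\gamma>0$, and put $q=\gamma m\le m$.

Suppose first that $q\le2^{10}$. The interval $I=(1,m)$ has $y(I)\le14-\log q$. So (2) gives

$$2^b\big(14-\log m+\log(1/\gamma)\big)\ge\log(1/\gamma).$$

Rearranging yields $\gamma\le(2^{14}/m)^{a_b}\le2^{28}m^{-a_b}$.

Now suppose that $q>2^{10}$. Apply Lemma III.2 with $Z=V$ and $f(t)=t$ on $I_0=(1,m)$. Since $\sum_i(x_i-\bar x)^2=m(m^2-1)/12$, we get $\sum_k\ell_k>qm/12$.

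The indices $k\le q/24$ contribute at most $qm/24$, so the others contribute more than $m$. Hence some $k>q/24$ has $\ell_k>2^{-k}m$, and in particular $k\ge43$. There is then an interval $I$ with $s(I)\ge k$ and $|I|>2^{-k}m$, so that $y(I)\le k+3$. By (2),

$$2^{\,b-k/2}(k+3)\ \ge\ 10+\log\frac mq\ \ge\ \frac{\log m}{\log q}\ \ge\ \frac{\log m}{\log(24k)} .$$

Taking logarithms and using $k\ge43$,

$$b-\log\log m\ \ge\ \frac k2-\log(k+3)-\log\log(24k)\ \ge\ \frac k4\ >\ \frac q{96}.$$

This also shows $2^b-1\ge\log m$, so $m^{-a_b}\ge1/(2m)$. Therefore $\gamma=q/m\le192\,g(m,b)$. ∎

### B. Supporting Proofs for Section III-B

**Proof of Lemma III.5.** Let $o(v)$ be the root of the tree containing $v$. Let $P_v$ be the set of non-root vertices on the path from $o(v)$ to $v$, and put $\delta_u=x_u-x_{p(u)}$. By Cauchy–Schwarz,

$$(x_v-x_{o(v)})^2\le\Big(\sum_{u\in P_v}n_{p(u)}\Big)\sum_{u\in P_v}\frac{\delta_u^2}{n_{p(u)}}\le h\sum_{u\in P_v}\frac{\delta_u^2}{n_{p(u)}} .$$

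Each $u$ lies in exactly $n_u$ of the sets $P_v$. So $\sum_v(x_v-x_{o(v)})^2$ is at most $h$ times the contribution of the tree edges to $\mathbf x^\top\mathbf L\mathbf x$.

Let $c$ be the mean of $\mathbf x$ over the roots. Each tree has at most $h$ vertices, so

$$\sum_v(x_v-c)^2\le2\sum_v(x_v-x_{o(v)})^2+2h\sum_{\text{roots }o}(x_o-c)^2\le\frac{2h}{c_0}\,\mathbf x^\top\mathbf L\mathbf x .$$

This proves the bound on $\lambda_2$. All weighted degrees are at most 5. Hence $\mathbf W$ is nonnegative and positive semidefinite, and its gap is $\lambda_2/10$. ∎

**Proof of Lemma III.6.** Each mark removes more than $n/r$ vertices, so there are $k<r$ marks. Adding the root and the lowest common ancestors gives at most $\max\{1,2k\}\le2r$ hubs. Each remaining component lies in the subtree examined at its unmarked top vertex, so its size is at most $n/r$.

The paths in $T$ of the edges added in line 3 are edge-disjoint. Suppose the paths from two hubs both used an edge $(v,p(v))$. Their lowest common ancestor is a hub in the subtree of $v$, and it is a proper ancestor of at least one of them. That hub's path would have stopped before using the edge.

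We now use induction on $b$. For $b=1$, the congestion is 1 and the cost is at most $n^2$. For $b\ge2$, an edge inside a component has load at most $(b-1)+1$, and any other edge has load at most 2.

A path from the root meets at most $2r$ hubs and then stays in one component. With $r=2n^{1/(2^b-1)}$ and $a_{b-1}=2^b/(2^b-2)$, the cost is at most

$$2rn+8(n/r)^{a_{b-1}}=4n^{a_b}+8\cdot2^{-a_{b-1}}n^{a_b}\le8n^{a_b}.\qquad∎$$

**Proof of Lemma III.7.** Sort the trees by decreasing size, and make the root of the first tree the new root. Assign the other trees alternately to two groups. Each tree in a group is no larger than its predecessor in the sorted order, and that predecessor is outside the group. So each group has at most $N/2$ vertices.

Merge each nonempty group recursively and attach its root to the new root. The degree bounds are immediate. The subtree sizes of the old roots along a path are at most $N,N/2,N/4,\dots$. ∎

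**Proof of Theorem III.8.** Suppose the activated links have congestion at most $b$ in $T$. Let each agent multicast along the union of the paths in $T$ to its neighbors. Each link of $T$ then carries at most $b$ flows in each direction, so $\tau(\mathbf W)\le b\,\overline\tau(T)$.

Root $T$ arbitrarily, and let $b_0=\lceil\log\log m\rceil+1\ge2$. If $b\le b_0+10$, apply Lemma III.5 to the single tree $\mathrm{Comb}(T,b)$. By Lemma III.6, the gap is $\Omega(m^{-a_b})=\Omega(g(m,b))$.

Otherwise, let $r=(b-b_0-1)/10\ge1$ and $X=\mathrm{Hubs}(T,r)$. Replace each component $Q$ of $T-X$ by $\mathrm{Comb}(Q,b_0)$. Since $m^{1/(2^{b_0}-1)}\le2$, each of these combs has cost at most $16m/r$.

At each hub, place the components hanging from it into bins, closing a bin when it has more than $m/r$ vertices. Each bin has at most $2m/r$ vertices. In total there are at most $r$ closed bins and $2r$ other bins. Merge the combs in each bin by Lemma III.7, which gives a tree of cost at most $20m/r$.

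Regard each hub as a one-vertex tree, and apply Lemma III.5 to the resulting collection of at most $5r$ trees. The gap is $\Omega(r/m)=\Omega(g(m,b))$.

The merging edges use only those edges of $T$ that join a component to the hub above it, each at most three times. The expander has at most $10r$ edges. So the congestion is at most $\max\{b_0,3\}+10r\le b$, and at most $m+b$ links are activated. ∎

**Proof of Corollary III.9.** The function $K$ is nonincreasing, and $K(\gamma/c)\le cK(\gamma)$ for $c\ge1$. Theorem III.8 therefore gives the upper bound.

On the chain, $\tau(\mathbf W)=b\tau_0$ for some integer $b$. For $b\le m$, Theorem III.4 gives the lower bound. For $b>m$, the objective is at least $m\tau_0K(1)$, which suffices because $g(m,m)=\Theta(1)$. Taking $b=\lceil2\log\log m\rceil$ gives (4). ∎

**Proof of Corollary III.10.** Cutwidth at most $b$ means congestion at most $b$ in some path. Theorem III.8 provides such a graph with $\lambda_2=\Omega(g(m,b))$, since raising its weights to 1 cannot decrease $\lambda_2$.

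Conversely, place a graph of cutwidth at most $b$ on the chain in an optimal order. The middle cut gives $\lambda_2\le bm/(\lfloor m/2\rfloor\lceil m/2\rceil)\le5$. Put $\gamma=\lambda_2/5\le1$, and let $\mathcal E$ be the Laplacian quadratic form. Then Lemma III.1(b) holds.

In $S$, $s$, and $\sigma$, count an endpoint separately for each spanning edge incident to it. We still have $s\le2b$, and the inner sum in the proof of Lemma III.2 is exactly $\sigma/2$. The rest of the proofs of Lemmas III.2 and III.3 and of Theorem III.4 is unchanged. ∎

### C. Supporting Proofs for Section III-C

Put $R=1/\gamma$. Call $\mathbf W$ *feasible* if $\tau(\mathbf W)\le\tau$ and $\gamma(\mathbf W)\ge\gamma$.

**Normalizing the underlay.** Give each link the budget $b_e=\min\{m,\lfloor\tau C_e/\kappa\rfloor\}$, and delete the branches that contain no agent. Using new links of budget $m$, move all agents to leaves and split all nodes of degree above 3. Suppress nodes of degree 2, keeping the smaller of the two budgets.

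Some link now has at most $2m/3$ agents on each side. Otherwise, orienting each link toward its larger side would give a node whose three branches each hold fewer than $m/3$ agents. Subdivide such a link, keep its budget on both halves, and make the new node the root.

The result is a full binary tree $U$ whose leaves are the agents. It has the following properties.

- **(U1)** At most $2m/3$ agents lie below any link.
- **(U2)** For feasible $\mathbf W$, at most $b_e$ agents on each side of $e$ have a neighbor on the other side.
- **(U3)** A design with load $O(b_e)$ on every link $e$ of $U$ has $\overline\tau=O(\tau)$.

Let $m_e$ be the smaller of the numbers of agents on the two sides of $e$. Apply Lemma III.1(a,b) and (U2) to the indicator of that side. Feasibility requires

$$b_e\ge\gamma m_e/2.\tag{6}$$

We report infeasibility if (6) fails. From now on (6) holds, and in particular every $b_e\ge1$.

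**Weighted paths.** An *admissible path* is a downward path in $U$ with positive node masses of total at most $3R$, subject to one condition. Each node other than the last has mass at most twice the number of agents in the subtree of its off-path child. Subpaths of admissible paths are admissible.

**Lemma A.1.** Let $\beta\le m$ be a positive integer. Suppose an admissible path of mass $M$ is split into consecutive parts by links with $b_e<2\beta$, and each part carries a rooted tree. In polynomial time, we can either certify infeasibility or join these trees into one. Joining adds load at most $12\beta$ to each link of the path and adds $O(\beta^2\sqrt{MR})$ to the largest cost.

*Proof.* Let $\Lambda=48\beta^2R\ge M$. An *item* is a union of consecutive parts together with a rooted tree on it. Initially, the items are the parts.

Call a sequence of items *overfull* if, for some integer $n\ge1$, deleting its first $n$ and last $n$ items leaves mass greater than $\Lambda/n$. In one round, scan the items from the top and close a block as soon as it is overfull. Any remaining items form a last block. Then join each block into one item, as described next.

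*Joining a block.* In a block of $N$ items, give item $a$ the index $\min\{a,N+1-a\}$. The items of index at least $d$ have total mass at most

$$\min\{M,\,3\Lambda/d\}.\tag{7}$$

For $d\le2$, this follows from $M\le\Lambda$. For $d\ge3$, use $n=d-2$ and the fact that the first $N-1$ items are not overfull.

Split the block into its first $\lceil N/2\rceil$ items and the rest. Within each half, attach the item of index $t^2\ge4$ to the item of index $(t-1)^2$. Attach an item of non-square index $d$ to the item of index $d-1$. If $N>1$, attach item $N$ to item 1. All attachments are between roots.

Within each of these three families of edges, the paths in $U$ are edge-disjoint. So the added load is at most 3.

A path from item 1 may pass through item $N$. It then visits square indices up to some $t^2$, followed by at most $2t$ non-square indices. By (3) and (7), the added cost is at most

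$$M+\sum_{t\ge1}\min\{M,3\Lambda/t^2\}+\max_{t\ge1}\,2t\min\{M,3\Lambda/t^2\}=O(\sqrt{M\Lambda}).$$

Run $4\beta$ rounds. If one item remains, the claimed bounds hold. It remains to show that this happens whenever a feasible $\mathbf W$ exists.

*Positions.* Let the parts be $1,\dots,N_0$. Removing the separating links cuts $U$ into $N_0$ corresponding components. Give each agent the number of its component as its *position*. Define spanning, $S$, and $s$ for $\mathbf W$ as in Definition 1, using these positions. By (U2), $s((k,k+1))<4\beta$ for $1\le k<N_0$.

Call an item *non-final* if it consists of parts $k,\dots,k'$ with $k'<N_0$, and associate with it the interval $(k,k'+1)$.

*Claim.* After $t$ rounds, the interval $I$ of every non-final item contains an interval $I'=(j,j+1)$, with $j$ an integer, such that $s(I')\ge s(I)+t$.

The claim excludes non-final items after $4\beta$ rounds, and so it proves the lemma. It is trivial for $t=0$.

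For $t\ge1$, a non-final item comes from an overfull block of non-final items, with intervals $I_1,\dots,I_N$. If some $s(I_a)>s(I)$, induction applied to item $a$ proves the claim. Otherwise, $S(I_a)=S(I)$ for all $a$. Hence no activated link with an endpoint positioned in $I$ spans any $I_a$. We show that this is impossible.

Let $n$ witness that the block is overfull, so that $N>2n$. For agents whose position is a part of item $a$, set

$$x_i=\min\{a-1,\ n,\ N+1-a\}.$$

Set $x_i=0$ for all other agents. The value changes by one across each of $2n$ separating links, namely those that follow the first $n$ and the last $n$ items. It changes nowhere else.

An activated link with $x_i\ne x_j$ has an endpoint positioned in $I$. If it crossed two of these separating links, it would span some $I_a$. So it crosses exactly one, and $|x_i-x_j|=1$. By (U2), each separating link is crossed by fewer than $4\beta^2$ activated links. Since $|W_{ij}|\le1$,

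$$\mathcal E(\mathbf x)\le8n\beta^2 .$$

On the other hand, items $n+1,\dots,N-n$ have mass greater than $\Lambda/n$. By admissibility, more than $\Lambda/(2n)$ agents have $x_i=n$. All nonzero entries lie below the separating link that follows item 1. So (U1) and Lemma III.1(b) give

$$\mathcal E(\mathbf x)>\frac\gamma3\cdot n^2\cdot\frac\Lambda{2n}=8n\beta^2,$$

a contradiction. ∎

**Lemma A.2.** For an admissible path of mass $M$, in polynomial time we can either certify infeasibility or build a rooted tree on its nodes with cost $O(\sqrt{MR})$ and load $O(b_e)$ on each link $e$.

*Proof.* We give a recursive procedure for a subpath $Q$ of mass $M_Q$ whose links all have $b_e\ge\beta$. It starts with the whole path and $\beta=1$. A single node is returned as it is. Otherwise:

1. Split $Q$ into at most 128 consecutive pieces, each a single node or of mass at most $M_Q/64$. To do so, isolate the nodes at which the cumulative mass first reaches each positive multiple of $M_Q/64$.
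2. Cut each piece at its links with $b_e<2\beta$, and recurse on the parts with parameter $2\beta$.
3. Join the parts of each piece by Lemma A.1. Then join the roots of the pieces in order by a path.

A call at depth $j$ has $\beta=2^j$. Unless it is a single node, its mass is at most $M/64^j$. By (3), its contribution to the cost, including that of the single nodes it creates, is

$$O\big(M_Q+\beta^2\sqrt{M_QR}\big)=O\big(2^{-j}\sqrt{MR}\big).$$

Summing over $j$ gives the cost bound.

A link $e$ belongs to at most one call for each power of two $\beta\le b_e$, and to no other call. Each such call adds load at most $12\beta+1$, so the total is $O(b_e)$. The recursion has depth $O(\log m)$ because $b_e\le m$. ∎

**Proof of Theorem III.11.** We first build a graph on all nodes of $U$, and then transfer it to the agents.

*Step 1: clusters.* Working upward, cut off a subtree whenever it has at least $R$ remaining nodes. This partitions $U$ into connected clusters of at most $2R+1\le3R$ nodes. Every cluster, except possibly the root's, has at least $R$ nodes.

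*Step 2: a tree on each cluster.* Decompose each cluster into heavy paths [15], by continuing from each node to a child with the largest subtree in the cluster. Give a node mass 1 plus the number of cluster nodes in its off-path subtree. A full binary tree with $\ell$ leaves has $2\ell-1$ nodes, so every heavy path is admissible.

Apply Lemma A.2 to every heavy path, and report infeasibility if any application does. For each path other than the top path of its cluster, attach the root of its tree to the parent in $U$ of the path's top node. This adds at most 1 to each load.

A path hanging from another path has at most half the mass of that path. So each cluster now carries a tree of cost $\sum_{j\ge0}O(\sqrt{2^{-j}R\cdot R})=O(R)$, and the loads are $O(b_e)$.

*Step 3: bounded degree.* Process each cluster tree from the leaves upward. At each node $v$, merge the subtrees of its children by Lemma III.7, and attach only the merged root to $v$. All degrees become at most 4.

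Charge each new edge between siblings to their two old parent edges. Each old edge is used at most three times, so the loads at most triple. By Lemma III.7, passing from $v$ to any one of its old children now costs at most $2n_v$. So the cost at most triples.

*Step 4: the expander.* Join the cluster roots by an expander. The side of $e$ with $m_e$ agents has at most $2m_e$ nodes. By (6), it meets at most $2+2m_e/R\le6b_e$ clusters. So the added load is at most $24b_e$.

The resulting graph $G$ has maximum degree at most 8 and loads $O(b_e)$. By Lemma III.5, whose weights are at most 1, its unweighted Laplacian has $\lambda_2=\Omega(1/R)$.

*Step 5: transfer to the agents.* Map each leaf of $U$ to itself. Map each internal node to the leaf reached by stepping once to the right child and then repeatedly to the left child. Call this map $\phi$.

The routes that define $\phi$ are edge-disjoint, so each agent has at most two preimages. Let $G'$ be the image of $G$ with loops and repeated edges removed. Its degrees are at most 16, and its loads exceed those of $G$ by at most 8.

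Each edge of $G'$ has at most four preimages. So for $\mathbf x\in\mathbb R^V$,

$$\sum_i(x_i-\bar x)^2\le\min_c\sum_{v\in U}(x_{\phi(v)}-c)^2\le O(R)\sum_{(i,j)\in G'}(x_i-x_j)^2 .$$

Let $\mathbf L'$ be the Laplacian of $G'$, and put $\mathbf W'=\mathbf I-\mathbf L'/32$. This matrix is positive semidefinite and has gap $\Omega(\gamma)$. By (U3), $\overline\tau(\mathbf W')=O(\tau)$.

*Approximating (1).* Let $\mathbf W^*$ be optimal. Its per-iteration time has the form $k\kappa/C_e$ for an integer $1\le k\le m^2$. We may assume $\gamma(\mathbf W^*)\ge c_0/(20m^2)$, since Lemma III.5 achieves this gap on a spanning tree of its activated links.

Run the algorithm for all these values of $\tau$ and for all powers of two $\gamma\in[c_0/(40m^2),1]$. Among the pairs not reported infeasible, choose one that minimizes $\tau K(\gamma)$.

One candidate has $\tau=\tau(\mathbf W^*)$ and $\gamma(\mathbf W^*)/2<\gamma\le\gamma(\mathbf W^*)$. It cannot be reported infeasible, so the chosen pair has $\tau K(\gamma)\le2\,\mathrm{OPT}$. The matrix returned for that pair has objective value $O(\mathrm{OPT})$. ∎
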